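# When Is Finite-Dimensional Feedback Optimal? A Converse to Behavioral LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal Linear Quadratic Gaussian (LQG) controller is a static function of a finite window of inputs and outputs. We ask whether this remains true for non-Gaussian noise when the function may be nonlinear. We consider controllable and observable plants of any dimension, with invertible state matrix and Gaussian measurement noise. The process noise is i.i.d. with finite variance, excites all modes, and has a characteristic function that vanishes on no open set. For almost all cost weights, we prove that a continuous finite-window feedback, or any continuous finite-dimensional controller, can attain the optimal average cost if and only if the process noise is Gaussian. Under a tail condition and a support condition, the result extends to smooth, nondegenerate, self-decomposable measurement noise, and it then forces both noises to be Gaussian. The main step does not need self-decomposability: the state has a continuous sufficient statistic of bounded dimension only when both noises are Gaussian. Examples show that neither the exceptional weights nor the tail condition can be removed.

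## I. Introduction

A partially observed control problem is usually solved by propagating the conditional law of the state, which is an infinite-dimensional object. In the LQG problem this law reduces to the Kalman estimate. Al Makdah, Krishnan, Katewa and Pasqualetti [1] showed that even this estimate is unnecessary, since the optimal input is a static gain applied to the last $n$ inputs and outputs. The gain can be computed exactly from a few samples of an expert's trajectory.

In data-driven control, the noise distribution is rarely known to be Gaussian. One may hope that a longer window, a nonlinear map, or a recurrent controller with enough states restores optimality. The usual expectation is that this fails, because the known exact formulas for non-Gaussian filters typically grow with time [2], [3]. This is not a proof. A growing formula does not exclude a shorter one, a controller needs less than the whole conditional law, and an average cost ignores transients. Moreover, some non-Gaussian problems do have optimal finite-window controllers (Examples 1 and 2).

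In this paper we prove, under explicit assumptions and in every dimension, that the finite-window property characterizes Gaussian noise.

**Related work.** Feedback from input-output windows underlies recent policy gradient methods for LQG control [4], [5]. These works consider Gaussian noise and linear policies. The noise laws that make an optimal estimator *linear* are studied in [6], [7]. Such results do not constrain nonlinear controllers.

In continuous time, finite-dimensional filters exist for special nonlinear models [8] and fail to exist for others [9], [10]. Those models are driven by Brownian motion. The results closest to ours are the discrete-time necessary conditions of Sawitzki [11] and of Ferrante and Runggaldier [12]. In the spirit of the Darmois–Koopman–Pitman theorem, they show that regular finite-dimensional filters require exponential families. This leaves the process noise undetermined. For instance, a Gaussian sensor meets the condition on the likelihood whatever the process noise is. Sufficient conditions and non-Gaussian examples appear in [13]–[15].

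Our first two steps adapt the dimension count behind [11], [12] and Dynkin's analysis of location families [16]. The new steps determine the process noise, including its components that the sensor does not see directly. We know of no earlier characterization of this kind for multivariable plants or for the optimal controller.

**Contributions.** We make three contributions, under assumptions (A1)–(A3) of Section II.

First, if either noise is non-Gaussian, then for almost all weights no continuous finite-dimensional controller is optimal. In fact, the excess cost is bounded away from zero on every compact family of such controllers (Theorem 2.1).

Second, under (A1) and (A2) alone, the state has a continuous sufficient statistic of bounded dimension if and only if both noises are Gaussian (Theorem 2.2).

Third, we derive limits on imitation learning and on the use of windows as states (Section III).

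**Notation.** The Euclidean norm is $|\cdot|$, and $|u|_\Psi^2=u^{\mathsf T}\Psi u$. The characteristic function of a random vector or law $\alpha$ is $\varphi_\alpha$. Convolution is denoted by $*$. For a function $f$ and a measure $\sigma$, $f\sigma$ is the measure with density $f$ relative to $\sigma$. Gaussian laws may be degenerate. An exponential polynomial is a finite sum $\sum_j p_j(z)e^{\lambda_j^{\mathsf T}z}$, with polynomials $p_j$ and complex vectors $\lambda_j$.

## II. Problem setup and main results

Consider the system
$$
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+w(t), && t\ge0,\\
y(t)&=Cx(t)+v(t), && t\ge1,
\end{aligned}\tag{1}
$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. The sequences $w$ and $v$ are i.i.d. with zero mean and covariances $Q_w\succeq0$ and $R_v\succ0$. The initial state has an arbitrary law with finite second moment, and $x(0)$, $w$, $v$ are independent. As in [1], $(A,B)$ and $(A,Q_w^{1/2})$ are controllable and $(A,C)$ is observable.

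An input is *admissible* if $u(t)$ is a Borel function of $y(1),\dots,y(t)$ and $\sup_t\mathbb E[|x(t)|^2+|u(t)|^2]<\infty$. For weights $Q_x\succeq0$ and $R_u\succ0$, with $(A,Q_x^{1/2})$ observable, let
$$
\mathcal J_T(u)=\frac1T\,\mathbb E\sum_{t=0}^{T-1}\Big(|x(t)|_{Q_x}^2+|u(t)|_{R_u}^2\Big),\qquad
\mathcal E(u)=\sup_{u'}\limsup_{T\to\infty}\big(\mathcal J_T(u)-\mathcal J_T(u')\big),
$$
where $u'$ ranges over admissible inputs. We call $\mathcal E(u)$ the *excess cost*, and we call $u$ *optimal* if $\mathcal E(u)=0$. When the average costs converge, this is the usual notion.

Let $P$ be the stabilizing solution of the control Riccati equation, and set
$$
\Psi=R_u+B^{\mathsf T}PB,\qquad K=\Psi^{-1}B^{\mathsf T}PA .
$$
With $\hat x(t)=\mathbb E[x(t)\mid y(1),\dots,y(t)]$, the input $u^*(t)=-K\hat x(t)$ is optimal (Appendix A).

A *finite-dimensional controller* is an admissible input that satisfies, for all large $t$,
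$$
x_c(t+1)=\Phi\big(x_c(t),y(t+1)\big),\qquad u(t)=h\big(x_c(t)\big).\tag{2}
$$
Here $\Phi$ and $h$ are continuous, $x_c(t)\in\mathbb R^d$ is a Borel function of $y(1),\dots,y(t)$, and $\sup_t\mathbb E|x_c(t)|^2<\infty$. A *behavioral feedback* is the special case
$$
u(t)=\kappa\big(y_z(t)\big),\qquad y_z(t)=\big(u(t-L),\dots,u(t-1),\,y(t-L),\dots,y(t)\big),\tag{3}
$$
with $\kappa$ continuous and missing early samples set to zero.

A family of controllers (2) is *compact* if its members share the dimension $d$ and the second-moment bounds, and their maps $(\Phi,h)$ lie in a set that is compact for locally uniform convergence. A single controller is a compact family. The condition on the maps also holds if their Lipschitz constants and their values at the origin are bounded.

We use three assumptions.

**(A1)** The matrix $A$ is invertible, and the zero set of $\varphi_w$ has empty interior.

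**(A2)** Either $v$ is Gaussian, or all of the following hold:

- $v$ has a positive $C^1$ density $g=e^{-\ell}$ with bounded gradient;
- the support of $\sum_{k=0}^{n-1}CA^kw(k)$ has nonempty interior in $\mathbb R^p$;
- as $|z|\to\infty$, either (a) $\ell(z)=O(|z|^2)$, or (b) the entries of $v$ are independent and $\ell(z)=O(e^{\varepsilon|z|})$ for every $\varepsilon>0$.

**(A3)** The density $g$ of $v$ is $C^2$ with bounded second derivatives, and
$$
\omega^{\mathsf T}\nabla\varphi_v(\omega)=\psi(\omega)\varphi_v(\omega),\qquad
\psi(\omega)=-\omega^{\mathsf T}\Sigma\omega+\int\big(e^{i\omega^{\mathsf T}z}-1-i\omega^{\mathsf T}z\big)\nu(dz),\tag{4}
$$
where $\Sigma\succeq0$, $\nu$ is a positive measure with $\int|z|^2d\nu<\infty$, and $\operatorname{Re}\psi(\omega)<0$ for $\omega\ne0$.

The state matrix of a sampled continuous-time plant is always invertible. The condition on $\varphi_w$ holds if $w$ is infinitely divisible or $|w|$ has an exponential moment, so both heavy-tailed and discrete noises are allowed.

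Gaussian measurement noise satisfies (A2) and (A3). More generally, (4) says that $v$ is self-decomposable, that is, the stationary law of a Lévy-driven Ornstein–Uhlenbeck process [17, Sec. 17]. The sign condition excludes degenerate and lattice driving processes. Logistic noise and Student noise with finite variance satisfy all the conditions on $g$.

**Theorem 2.1 (Optimality of finite-dimensional feedback).** *Let (A1)–(A3) hold.*

*(i) If $w$ and $v$ are Gaussian, then for all weights a linear behavioral feedback with $L=n$ is optimal.*

*(ii) If $w$ or $v$ is not Gaussian, there is a vector $\eta\ne0$, independent of the weights, with the following property. Whenever $K\eta\neq0$, the excess cost has a positive infimum on every compact family of finite-dimensional controllers.*

*The condition $K\eta\ne0$ holds for Lebesgue-almost all weights, and for all weights if $\operatorname{Rank}B=n$. Thus, for almost all weights, an optimal behavioral feedback exists if and only if an optimal finite-dimensional controller exists, if and only if both noises are Gaussian.* □

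The proof is in Appendix G. Part (i) is essentially the result of [1], and part (ii) is its converse. Continuity cannot be dropped, because a Borel recursion can store the entire history in one real number. Nor can invertibility be dropped, because $u=0$ is optimal for every noise when $A=0$.

Theorem 2.1 rests on a result about filtering. Set $u=0$ in (1). For $Y\in\mathbb R^{pt}$, let $\pi_t^Y$ be the conditional law of $x(t)$ given $(y(1),\dots,y(t))=Y$. Let $\sigma_t^Y$ be the *prediction*, that is, the law of $Ax+w$ with $x\sim\pi_t^Y$ independent of $w$. Bayes' rule
$$
\pi_{t+1}^{(Y,y)}\ \propto\ g(y-Cx)\,\sigma_t^Y\tag{5}
$$
defines these laws for every $Y$. A *sufficient statistic of dimension $d$* is a sequence of continuous maps $\Xi_t:\mathbb R^{pt}\to\mathbb R^d$ such that $\Xi_t(Y)=\Xi_t(Y')$ implies $\pi_t^Y=\pi_t^{Y'}$. It need not be recursive.

**Theorem 2.2 (Finite-dimensional filters).** *Let (A1) and (A2) hold. A sufficient statistic of some finite dimension exists if and only if $w$ and $v$ are Gaussian.* □

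The proof occupies Appendices B–E. Once the dimension of the filter stops growing, a small change in a new measurement can be reproduced by changing earlier ones. The family of predictions is therefore closed under small exponential tilts in the measured directions. Observability spreads the consequences to all directions. It shows first that $w$ has light tails, and then that the Laplace transform of $w$ has no complex zeros. These two facts force $w$ to be Gaussian. The resulting smoothness of the predictions forces $v$ to be Gaussian.

The next examples show that two of the restrictions in Theorem 2.1 are needed.

**Example 1 (Exceptional weights).** Let
$$
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad Q_x=\begin{bmatrix}3&-2\\-2&2\end{bmatrix},\quad R_u=3 .
$$
Then $P=\begin{bmatrix}5&-3\\-3&6\end{bmatrix}$ and $K=\frac13\begin{bmatrix}2&-1\end{bmatrix}$. Let $v\sim\mathcal N(0,8)$ and $w=w_0+[2\ \ 1]^{\mathsf T}\zeta$, where $w_0\sim\mathcal N(0,9I_2)$ and $\zeta$ is an independent random sign. Assumptions (A1)–(A3) hold.

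The steady-state Kalman gain for $(w_0,v)$ is $K_{\rm kf}=[3/4\ \ 0]^{\mathsf T}$. The noise $\zeta$ enters the error of this filter along $[1/2\ \ 1]^{\mathsf T}$. This vector is an eigenvector of the error dynamics $(I_2-K_{\rm kf}C)A$, and $K$ annihilates it. Hence the filter estimates $Kx(t)$ asymptotically as well as an observer who knows $x(0)$ and all values of $\zeta$. A linear controller is therefore optimal for these weights, although $w$ is not Gaussian. □

**Example 2 (The tail condition).** This example is the classical gamma–beta model [13], [14] in logarithmic coordinates. Let $G_k$ denote a gamma variable with shape $k$ and unit rate, and let $\gamma$ be Euler's constant. Take $A=B=C=1$ and
$$
w\sim G_1-1,\qquad v\sim\log G_1+\gamma,\qquad x(0)\sim-\log G_2 .
$$
If $e^{-x(t)-\gamma}$ is conditionally gamma with shape $2$, prediction lowers the shape to $1$, and the measurement restores it to $2$. Tracking the rate gives
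$$
\hat x(t)=\log\big(e^{\hat x(t-1)+u(t-1)}+e^{y(t)}\big)-1 .
$$
Thus $u^*$ is the behavioral feedback
$$
u(t)=K-K\log\big(e^{(1-1/K)u(t-1)}+e^{y(t)}\big).
$$
All assumptions hold except the tail condition in (A2), since $\ell(z)=e^{z-\gamma}-z+\gamma$ grows exponentially. □

## III. Implications for data-driven methods

We record two consequences for methods based on input-output windows. Both are proved in Appendix H.

### A. Learning from expert demonstrations

In the Gaussian case, the samples of an LQG expert satisfy (3) exactly, which is why finitely many of them determine the controller [1]. In the setting of Theorem 2.1(ii), a residual persists regardless of the amount of data.

**Corollary 3.1 (Persistent imitation error).** *Let (A1)–(A3) hold, let $w$ or $v$ be non-Gaussian, and let $K\eta\ne0$, with $\eta$ as constructed for Theorem 2.1. Then, for every $L$ and every continuous $\kappa$, the closed loop under $u^*$ satisfies*
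$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\min\big\{1,\ |u^*(t)-\kappa(y_z(t))|\big\}>0 .\qquad\square
$$

### B. Using a window as a state

Learning methods often treat $y_z(t)$ as if it carried all available information about $x(t)$. The next result applies to any continuous feedback. It needs neither (A3) nor a restriction on the weights.

**Corollary 3.2 (Windows as sufficient statistics).** *Let (A1) and (A2) hold, and let each $u(t)$ be a continuous function of $y(1),\dots,y(t)$. Suppose that, for some $L$ and all $t>L$, histories with the same window $y_z(t)$ give the same conditional law of $x(t)$. Then $w$ and $v$ are Gaussian.* □

## IV. Conclusion and future work

Under (A1)–(A3) and for almost all weights, finite-dimensional feedback is optimal only when the noise is Gaussian. For other noises in this class, driving the excess cost to zero with controllers of the form (2) requires the dimension, the size of the signals, or the sensitivity of the maps to grow without bound.

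Several questions remain open. Assumption (A3) serves only to recover conditional laws from conditional means, and we do not know whether it is necessary. Our lower bound comes from compactness and gives no rate in $d$. Finally, we have not classified the multivariable models that violate the tail condition and admit finite-dimensional filters.

## Appendix

We use three classical facts.

- **(F1)** A finite-dimensional translation-invariant space of continuous functions on $\mathbb R^p$ consists of exponential polynomials. Each term $p_j(z)e^{\lambda_j^{\mathsf T}z}$ of such a function is a complex linear combination of its translates [18].
- **(F2)** A zero-free entire function of order at most $k$ is the exponential of a polynomial of degree at most $k$. A quotient of two entire functions of order at most $k$, if entire, has order at most $k$ [19].
- **(F3)** A characteristic function that is the exponential of a polynomial is Gaussian [20].

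### A. The optimal input

Write $x=x^\circ+x_u$ and $y=y^\circ+Cx_u$. Here $(x^\circ,y^\circ)$ is the zero-input response, and $x_u(t+1)=Ax_u(t)+Bu(t)$ with $x_u(0)=0$. The vector $x_u(t)$ is a function of $y(1),\dots,y(t-1)$. By induction, $y(1),\dots,y(t)$ and $y^\circ(1),\dots,y^\circ(t)$ generate the same $\sigma$-field $\mathcal Y_t$. In particular, $x-\hat x$ does not depend on the input. The following lemma is standard.

**Lemma A.1 (Excess cost).** *The input $u^*$ is admissible, and every admissible input satisfies*
$$
\mathcal E(u)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|u(t)+K\hat x(t)|_\Psi^2 .
$$

*Proof.* Comparison with a stable linear observer shows that $x-\hat x$ is bounded in mean square. Since $A-BK$ is stable, $u^*$ is admissible. Completing the square gives
$$
\mathcal J_T(u)=\operatorname{tr}(PQ_w)+\frac1T\sum_{t<T}\mathbb E|u(t)+Kx(t)|_\Psi^2+O(1/T).\tag{6}
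$$
By orthogonality, each summand equals $\mathbb E|u+K\hat x|_\Psi^2+\mathbb E|K(x-\hat x)|_\Psi^2$. The second term does not depend on the input, and the first vanishes for $u^*$. ∎

### B. Tilting the prediction

In Appendices B–D we assume (A1), (A2), and the existence of a sufficient statistic of dimension $d$. Define the following space of functions on $\mathbb R^p$:
$$
\mathcal F=\operatorname{span}\big\{1,\ z\mapsto(\partial_i\ell)(y-z)\ :\ y\in\mathbb R^p,\ 1\le i\le p\big\}.
$$

**Lemma B.1 (Closure under tilting).** *There are $t_0\ge n$ and nonempty open sets $\Omega_t\subset\mathbb R^{pt}$, $t\ge t_0$, with $\Omega_{t+1}=\Omega_t\times\mathbb R^p$, such that the following hold for every $Y\in\Omega_t$.*

*(i) The measures $f(Cx)\sigma_t^Y$, $f\in\mathcal F$, form a finite-dimensional space.*

*(ii) For each $f\in\mathcal F$ and each sufficiently small real $\theta$, there is $Y'\in\Omega_t$ such that $e^{\theta f(Cx)}\sigma_t^Y$ is a positive multiple of $\sigma_t^{Y'}$.*

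*Proof.* We work in the Banach space of finite signed measures with the total variation norm. The density $g$ is bounded, being integrable and Lipschitz. By dominated convergence, $Y\mapsto\prod_{s\le t}g(y_s-Cx^\circ(s))$ is a $C^1$ map into $L^1$. Hence $Y\mapsto\pi_t^Y$ is $C^1$. Let $r_t(Y)$ be the rank of its derivative.

If $r_t(Y)>d$, this map is injective on a small $(d+1)$-dimensional disc. Then so is $\Xi_t$, contradicting invariance of domain. Thus $r_t(Y)\le d$.

By (A1) and uniqueness of Fourier transforms, prediction is an injective bounded linear map on signed measures. So $Y\mapsto\sigma_t^Y$ also has rank $r_t(Y)$.

The derivative of (5) with respect to $\sigma$ sends $\delta$ to a positive multiple of $g(y-Cx)(\delta-c\sigma)$, for some scalar $c$. If this vanishes and $\delta$ has zero mass, then $c=0$ and $\delta=0$. Hence the partial derivative of $\pi_{t+1}^{(Y,y)}$ in $Y$ has rank $r_t(Y)$. In particular, $r_{t+1}(Y,y)\ge r_t(Y)$.

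Let $r$ be the maximum of all these ranks. It is attained on an open set $\Omega_{t_0}$ for some $t_0\ge n$, and therefore on each $\Omega_t=\Omega_{t_0}\times\mathbb R^{p(t-t_0)}$. For $Y\in\Omega_t$, the derivatives of $\pi_{t+1}^{(Y,y)}$ in $y$ must then be linear combinations of its derivatives in $Y$. Dividing by $g(y-Cx)$ gives
$$
f(Cx)\,\sigma_t^Y=c(Y)\,\sigma_t^Y+\sum_j a_j(Y)\,\partial_j\sigma_t^Y\qquad(f\in\mathcal F),\tag{7}
$$
where $\partial_j$ differentiates in the $j$th coordinate of $Y$. This proves (i).

For (ii), fix $f$ and $Y$. Choose $r$ coordinates whose derivatives are independent at $Y$, and set the other $a_j$ to zero. Near $Y$, these derivatives and $\sigma_t^Y$ form a basis for the right side of (7). Integrating (7) against $r+1$ suitable continuous functions of compact support gives an invertible linear system with continuous coefficients. So $c$ and $a$ are continuous near $Y$.

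By Peano's theorem, $\dot Y=a(Y)$ has a local solution $Y(\theta)\in\Omega_t$ through $Y$. Along it,
$$
\frac{d}{d\theta}\sigma_t^{Y(\theta)}=\big(f(Cx)-c(Y(\theta))\big)\sigma_t^{Y(\theta)} .
$$
On each compact subset of $\mathbb R^n$, this is a linear equation with a bounded operator. Its unique solution is $\sigma_t^{Y(\theta)}=\exp\big(\theta f(Cx)-\int_0^\theta c\big)\sigma_t^Y$. ∎

### C. Shape of the measurement density

**Lemma C.1 (Structure of $\ell$).** *The function $\ell$ is an exponential polynomial of polynomial growth, and $\mathcal F$ contains all linear functions. Moreover, there is a polynomial $\bar\ell$ with $\bar\ell(z)\ge c|z|^2-c'$ for some $c>0$, such that $z\mapsto(\bar\ell-\ell)(y-z)$ belongs to $\mathcal F$ for every $y$.*

*Proof.* If $v$ is Gaussian, take $\bar\ell=\ell$. Assume the other alternative in (A2).

Since $g>0$, the law $\sigma_t^Y$ is equivalent to that of $x^\circ(t+1)$. The support of $Cx$ under $\sigma_t^Y$ therefore contains a ball $\mathcal B$. By Lemma B.1(i), each kernel $(\partial_i\ell)(y-z)$ has finite rank on $\mathbb R^p\times\mathcal B$. Thus the functions $(\partial_i\ell)(\cdot-z)$, $z\in\mathcal B$, span a finite-dimensional space.

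Replace $\mathcal B$ by a sub-ball that minimizes this dimension. The concentric ball of half the radius gives the same space. So the space is invariant under small translations, and hence under all translations. It follows that the span $\mathcal G$ of $1$ and all translates of the functions $\partial_i\ell$ is finite-dimensional. Note that $G(y-\cdot)\in\mathcal F$ for all $G\in\mathcal G$ and all $y$.

The space $\mathcal G$ is closed under pointwise limits. It therefore contains
$$
\ell(\cdot+b)-\ell=\int_0^1b^{\mathsf T}\nabla\ell(\cdot+sb)\,ds\qquad(b\in\mathbb R^p).
$$
Applying (F1) to $\mathcal G+\mathbb R\ell$ gives $\ell=\sum_jp_j(z)e^{\lambda_j^{\mathsf T}z}$. Each term inherits the subexponential growth of $\ell$. Hence $\lambda_j=i\omega_j$ with $\omega_j$ real, and $\ell$ has polynomial growth.

For $\omega_j\ne0$, averaging over a segment $[0,b_j]$ with $\omega_j^{\mathsf T}b_j=2\pi$ lowers the degree of $p_j$, and removes the term if $p_j$ is constant. Convolve enough copies of these uniform laws with the uniform law on a cube. This gives a bounded, compactly supported probability density $k$ for which $\bar\ell=\ell*k$ is a polynomial. Also $\bar\ell-\ell\in\mathcal G$.

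By Jensen's inequality, $e^{-\bar\ell}\le g*k$, and $g*k$ vanishes at infinity. So $\bar\ell(z)\to\infty$ as $|z|\to\infty$. In case (a), $\bar\ell$ is therefore a quadratic with positive definite Hessian. In case (b), it is a sum of polynomials in the separate variables, each of even degree at least two with positive leading coefficient.

In both cases the lower bound holds. In both cases, the derivatives of $\bar\ell$ of positive order span a space containing all linear functions. These derivatives lie in $\mathcal G$, because $\partial_i\bar\ell=\partial_i\ell*k\in\mathcal G$ and $\mathcal G$ is closed under differentiation. ∎

### D. Tails of the process noise

In this subsection, $q(\rho)$ denotes a polynomial in $\rho\ge0$ that may change from line to line. It may depend on the laws involved, but not on the test function $F$. For a law $\alpha$ on $\mathbb R^n$, define
$$
U(\alpha)=\Big\{s\in\mathbb R^n:\ \int e^{\rho|s^{\mathsf T}x|}d\alpha\le e^{q(\rho)}\text{ for some }q\text{ and all }\rho\ge0\Big\}.
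$$
This is a subspace by the Cauchy–Schwarz inequality. We call $\alpha$ *light* if $U(\alpha)=\mathbb R^n$. The Laplace transform of a light law is entire and of finite order.

**Lemma D.1 (Light tails).** *The law of $w$ is light. So are $\sigma_t^Y$ and $\pi_{t+1}^{(Y,y)}$ for all $t\ge t_0+n$, $Y\in\Omega_t$ and $y\in\mathbb R^p$.*

*Proof.* For a subspace $N\subset\mathbb R^n$, let $\mathcal T(N,\rho)$ be the set of bounded functions $F:\mathbb R^n\to(0,\infty)$ such that
$$
|\log F(x)-\log F(x')|\le\rho\operatorname{dist}(x-x',N)\qquad\text{for all }x,x'.
$$
Write $\alpha\sim_N\alpha'$ if, for some $q$,
$$
\Big|\log\int F\,d\alpha-\log\int F\,d\alpha'\Big|\le q(\rho)\qquad\text{for all }\rho\ge0,\ F\in\mathcal T(N,\rho).
$$
This is an equivalence relation, and all laws are equivalent when $N=\mathbb R^n$. Below, all histories range over the sets $\Omega_t$.

*Step 1: prediction.* If $F\in\mathcal T(AN,\rho)$, then $x\mapsto\mathbb EF(Ax+w)$ belongs to $\mathcal T(N,\|A\|\rho)$. So if the laws $\pi_t^Y$ are pairwise $\sim_N$, the laws $\sigma_t^Y$ are pairwise $\sim_{AN}$.

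*Step 2: a bound on the posterior.* Since $g$ is bounded, for $0<\theta<1$ we have
$$
g\le c\,e^{-\theta\ell}=c\,e^{-\theta\bar\ell}e^{\theta(\bar\ell-\ell)} .
$$
Fix $(Y,y)$ and take $\theta$ small. Lemmas B.1(ii) and C.1 give $Y'\in\Omega_t$ and $c_1,c_2>0$ such that
$$
\pi_{t+1}^{(Y,y)}\le c_1e^{-c_2|Cx|^2}\sigma_t^{Y'} .\tag{8}
$$

*Step 3: update.* Suppose that the laws $\sigma_t^Y$ are pairwise $\sim_N$, and let $N'=N\cap\ker C$. Choose a linear map $\Gamma:\mathbb R^p\to N$ with $C\Gamma z=z$ for $z\in CN$. Then $\Pi=I_n-\Gamma C$ maps $N$ into $N'$. For $F\in\mathcal T(N',\rho)$, the function $F_0=F\circ\Pi$ satisfies
$$
F_0\in\mathcal T(N,\|\Pi\|\rho),\qquad|\log F(x)-\log F_0(x)|\le\rho\|\Gamma\|\,|Cx| .\tag{9}
$$
We claim that
$$
e^{-q(\rho)}\int F_0\,d\sigma_t^Y\le\int F\,d\pi_{t+1}^{(Y,y)}\le e^{q(\rho)}\int F_0\,d\sigma_t^Y .\tag{10}
$$
The upper bound follows from (8), (9) and $\sigma_t^{Y'}\sim_N\sigma_t^Y$, because $\sup_z\big(\rho\|\Gamma\||z|-c_2|z|^2\big)$ is quadratic in $\rho$.

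For the lower bound, let $\alpha$ be the law proportional to $F_0\sigma_t^Y$. Linear functions belong to $\mathcal F$. So for a fixed small $\theta>0$, each $i$ and each sign, Lemma B.1(ii) gives $Y''\in\Omega_t$ and $c>0$, independent of $F$, with
$$
\int e^{\pm\theta(Cx)_i}d\alpha=c\,\frac{\int F_0\,d\sigma_t^{Y''}}{\int F_0\,d\sigma_t^Y}\le e^{q(\rho)} .
$$
By Markov's inequality, $|Cx|\le q(\rho)$ on a set of $\alpha$-probability at least $1/2$. On this set, (9) and the polynomial growth of $\ell$ give $F(x)g(y-Cx)\ge e^{-q(\rho)}F_0(x)$. This proves (10).

By (10), the laws $\pi_{t+1}^{(Y,y)}$ are pairwise $\sim_{N'}$. If $N=\{0\}$, then $F_0=F$, and (10) also gives $\pi_{t+1}^{(Y,y)}\sim_{\{0\}}\sigma_t^Y$.

*Step 4: forward propagation.* Start at time $t_0$ with $N=\mathbb R^n$. Steps 1 and 3 replace $N$ by $AN\cap\ker C$. After $n$ rounds we reach $\bigcap_{k=0}^{n-1}A^k\ker C$, which is $\{0\}$ because $A$ is invertible and $(A,C)$ is observable. Thus, for each $t\ge t_0+n$, all the laws $\sigma_t^Y$ and $\pi_{t+1}^{(Y,y)}$ are equivalent under $\sim_{\{0\}}$.

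Test this equivalence with $F=\min\{e^{\rho|s^{\mathsf T}x|},M\}$ and let $M\to\infty$. It follows that these laws have the same subspace $U(\cdot)$. Call it $U_t$.

*Step 5: backward propagation.* By (8), $U_t$ contains the range of $C^{\mathsf T}$. For independent real variables $X,X'$ and any $M$,
$$
\mathbb Ee^{\rho|X+X'|}\ge\mathbb P(|X'|\le M)\,e^{-\rho M}\,\mathbb Ee^{\rho|X|} .
$$
Apply this in both orders to $s^{\mathsf T}Ax$ and $s^{\mathsf T}w$, with $x\sim\pi_{t+1}^{(Y,y)}$. We obtain $A^{\mathsf T}U_{t+1}\subset U_t$ and $U_{t+1}\subset U(w)$. Hence $U_t$ contains the range of $(A^{\mathsf T})^kC^{\mathsf T}$ for every $k\ge0$. By observability, $U_t=\mathbb R^n$ for all $t\ge t_0+n$, and so $U(w)=\mathbb R^n$. ∎

### E. Proof of Theorem 2.2

*Sufficiency.* This direction is known; see [21] for the continuous-time version. Given $x(0)$, the pair $(x(t),Y)$ is Gaussian, with mean linear in $x(0)$ and covariance independent of it. The conditional law of $x(0)$ given $Y$ therefore depends on $Y$ through $n$ linear statistics. The conditional law of $x(t)$ given $(x(0),Y)$ depends on $Y$ through $n$ more. Hence $d=2n$ suffices.

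*Necessity: the process noise.* For $t>t_0+n$, let
$$
\mathcal Z_t=\Big\{s\in\mathbb C^n:\ \int e^{s^{\mathsf T}x}d\sigma_t^Y=0\ \text{ for all }Y\in\Omega_t\Big\}.
$$
The transforms involved are entire by Lemma D.1. Each has the factor $M_w(s)=\mathbb Ee^{s^{\mathsf T}w}$, so $\mathcal Z_t$ contains every zero of $M_w$.

Let $s\in\mathcal Z_t$, $Y\in\Omega_t$ and $b\in\mathbb R^p$. By Lemma B.1(ii),
$$
\int e^{s^{\mathsf T}x+\theta b^{\mathsf T}Cx}\,d\sigma_t^Y=0
$$
for all small real $\theta$, and hence for all complex $\theta$. Taking $\theta=i$ shows that the image of the complex measure $e^{s^{\mathsf T}x}\sigma_t^Y$ under $C$ has zero Fourier transform. This image is therefore zero, and
$$
\int e^{(s+C^{\mathsf T}\zeta)^{\mathsf T}x}\,g(y-Cx)\,d\sigma_t^Y=0\qquad(\zeta\in\mathbb C^p,\ y\in\mathbb R^p).
$$
So the Laplace transform of every $\pi_{t+1}^{(Y,y)}$ vanishes on $\mathcal Z_t+C^{\mathsf T}\mathbb C^p$. After prediction, this reads
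$$
(A^{\mathsf T})^{-1}\big(\mathcal Z_t+C^{\mathsf T}\mathbb C^p\big)\subset\mathcal Z_{t+1}.
$$
If $\mathcal Z_t$ were nonempty, $\mathcal Z_{t+n}$ would contain a translate of $\sum_{k=1}^n(A^{\mathsf T})^{-k}C^{\mathsf T}\mathbb C^p=\mathbb C^n$. This is impossible, since $0\notin\mathcal Z_{t+n}$.

Thus $M_w$ is zero-free and of finite order. By (F2) and (F3), every linear functional of $w$ is Gaussian. So $w$ is Gaussian.

*Necessity: the measurement noise.* We may assume the second alternative in (A2). Say that a law *has a Gaussian factor along* a subspace $\mathcal H$ if it equals $\alpha*\mathcal N(0,\Lambda)$, where $\Lambda$ has range $\mathcal H$. Every prediction has such a factor along the range of $Q_w$.

Suppose that all $\sigma_t^Y$, $Y\in\Omega_t$, have a Gaussian factor along $\mathcal H$, and let $\mathcal S=C\mathcal H$. The conditional laws of $Cx$ on the cosets of $\mathcal S$ are convolutions with a nondegenerate Gaussian on $\mathcal S$. Their densities are positive and extend to entire functions of order at most two.

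Fix $f\in\mathcal F$ and a small $\theta\ne0$. By Lemma B.1(ii), on almost every coset, $e^{\theta f}$ is a multiple of a quotient of two such densities. Since $f$ is entire, (F2) shows that $f$ has degree at most two on each line in that coset. The third derivatives of $f$ along $\mathcal S$ thus vanish on the support of $Cx$. This support contains a ball, so they vanish everywhere.

It follows that $\ell$ has degree at most three on each coset of $\mathcal S$. Since $\ell$ is bounded below, it is a convex quadratic there. Its Hessian along $\mathcal S$ is bounded uniformly over the cosets. In case (a), this follows from $\ell(z)=O(|z|^2)$. In case (b), write $\ell=\sum_i\ell_i(z_i)$. For $b\in\mathcal S$ we have $\sum_ib_i^3\ell_i'''(z_i)\equiv0$. So each $\ell_i$ with $b_i\ne0$ is at most cubic, and hence quadratic.

By (5), $\pi_{t+1}^{(Y,y)}$ is then a mixture of Gaussian laws on cosets of $\mathcal H$, with uniformly bounded precision matrices. Their covariances are uniformly bounded below on $\mathcal H$, so the mixture has a Gaussian factor along $\mathcal H$. The next prediction has one along $A\mathcal H+\operatorname{range}Q_w$.

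By controllability, iterating gives $\mathcal H=\mathbb R^n$. The support condition in (A2) makes $C$ surjective, so $\mathcal S=\mathbb R^p$. Hence $\ell$ is quadratic and $v$ is Gaussian. ∎

### F. From conditional means to conditional laws

Here we assume (A1)–(A3). For Gaussian $v$, the first lemma follows from Tweedie's formula [22]. In general we use the Ornstein–Uhlenbeck generator of $v$, as in Stein's method [23].

**Lemma F.1 (Means determine output densities).** *For a law $\alpha$ on $\mathbb R^p$ with finite first moment, let $g_\alpha=g*\alpha$ and*
$$
V_\alpha(y)=\frac1{g_\alpha(y)}\int(y-z)\,g(y-z)\,\alpha(dz).
$$
*If $V_\alpha=V_{\alpha'}$, then $g_\alpha=g_{\alpha'}$.*

*Proof.* Write $V$ for the common function. For $\phi\in C_c^2$, define
$$
\mathcal L_0\phi(y)=\operatorname{tr}\big(\Sigma\nabla^2\phi(y)\big)+\int\big(\phi(y+z)-\phi(y)-z^{\mathsf T}\nabla\phi(y)\big)\nu(dz),
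$$
and let $\mathcal L\phi=\mathcal L_0\phi-V^{\mathsf T}\nabla\phi$. Identity (4) says that
$$
\mathbb E\,\mathcal L_0\phi(z+v)=\mathbb E\,v^{\mathsf T}\nabla\phi(z+v)
$$
for $\phi(y)=e^{i\omega^{\mathsf T}y}$. By Fourier inversion and approximation, it holds for all $\phi\in C_c^2$. Since $V(y)=\mathbb E[v\mid z+v=y]$ for both $z\sim\alpha$ and $z\sim\alpha'$, we obtain
$$
\int(\mathcal L\phi)\,g_\alpha=\int(\mathcal L\phi)\,g_{\alpha'}=0 .\tag{11}
$$

Let $\bar g=g_\alpha+g_{\alpha'}$ and $r=g_\alpha/\bar g$. Then $r$ is $C^2$ and takes values in $(0,1)$. For $0\le\chi\in C_c^2$, direct computation gives
$$
\mathcal L(\chi r^2)-2r\mathcal L(\chi r)+r^2\mathcal L\chi
=2\chi\,\nabla r^{\mathsf T}\Sigma\nabla r+\int\chi(y+z)\big(r(y+z)-r(y)\big)^2\nu(dz).
$$
Integrate against $\bar g$. The first two terms on the left vanish by (11). Take $\chi(y)=\chi_1(y/R)$, where $\chi_1=1$ near the origin and $R\ge1$. Then $|\mathcal L\chi|\le c(1+|V|)/R$, and $\int|V|\bar g\le2\,\mathbb E|v|$. So the third term tends to zero as $R\to\infty$.

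By Fatou's lemma and continuity, $\Sigma\nabla r=0$, and $r(\cdot+z)=r$ for every $z$ in the support of $\nu$. The periods of $r$ thus form a closed subgroup of $\mathbb R^p$ that contains the range of $\Sigma$ and the support of $\nu$. If this subgroup were proper, some $\omega\ne0$ would satisfy $e^{i\omega^{\mathsf T}z}=1$ on it. Then $\operatorname{Re}\psi(\omega)=0$, contrary to (A3). Hence $r$ is constant, and the two probability densities coincide. ∎

**Lemma F.2 (Outputs determine the initial law).** *With $u=0$, the law of $(y(1),\dots,y(2n))$ determines the law of $x(0)$.*

*Proof.* For $\omega=(\omega_1,\dots,\omega_{2n})$, set $s_{2n+1}=0$ and $s_j=C^{\mathsf T}\omega_j+A^{\mathsf T}s_{j+1}$. The characteristic function of the outputs is
$$
\varphi_{x(0)}(A^{\mathsf T}s_1)\prod_{j=1}^{2n}\varphi_w(s_j)\,\varphi_v(\omega_j).
$$
By (4), $\varphi_v(\omega_j)=\exp\int_0^1\psi(\theta\omega_j)\,d\theta/\theta$, which is never zero.

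Let $\mathcal O$ be the open set where $|\omega_j|<\varepsilon$ for all $j>n$. For small $\varepsilon$, we have $\varphi_w(s_j)\ne0$ on $\mathcal O$ for $j>n$. For $j\le n$, the map $\omega\mapsto s_j$ is onto by observability. By (A1), $\varphi_w(s_j)\ne0$ on a dense open set.

Thus $\varphi_{x(0)}(A^{\mathsf T}s_1)$ is determined on a dense subset of $\mathcal O$, and on all of $\mathcal O$ by continuity. Finally, $A^{\mathsf T}s_1$ ranges over $\mathbb R^n$ as $\omega$ ranges over $\mathcal O$. ∎

### G. Proof of Theorem 2.1

For fixed continuous maps $(\Phi,h)$, define the *defect* of an admissible input $u$ and a $\mathcal Y_t$-adapted process $x_c$ as
$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\min\Big\{1,\ |x_c(t+1)-\Phi(x_c(t),y(t+1))|+|u(t)-h(x_c(t))|\Big\}.
$$
Call the weights *realizable* if, for some $d$ and some continuous $(\Phi,h)$, there is a sequence of pairs $(u,x_c)$ such that:

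- the second moments of $x$, $u$ and $x_c$ are bounded uniformly in time and along the sequence;
- the excess cost and the defect both tend to zero.

**Lemma G.1 (Realizable weights).** *If the rows of the gains $K$ of all realizable weights span a space that contains the rows of $C$, then $w$ and $v$ are Gaussian.*

*Proof.* Choose finitely many realizable weights, with gains $K_j$, and matrices $M_j$ such that $\sum_jM_jK_j=C$.

*Step 1: combining the controllers.* For each $k$, apply the $k$th member of the $j$th sequence to a copy of (1). Drive all copies with the same $x(0)$, $w$ and $v$. Denote the signals by $x^j,u^j,y^j,x_c^j$, suppressing $k$, and drop the superscript for $j=1$. By Appendix A, all copies have the same filtration $\mathcal Y_t$. The processes
$$
\xi(t)=\big(x_c^j(t),\ x^j(t)-x(t)\big)_j,\qquad
\mu(t)=-\sum_jM_j\Big(u^j(t)+K_j\big(x^j(t)-x(t)\big)\Big)
$$
are adapted to it, and
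$$
C\hat x(t)-\mu(t)=\sum_jM_j\big(u^j(t)+K_j\hat x^j(t)\big).\tag{12}
$$
The difference $x^j-x$ is driven only by $u^j-u$, and $y^j=y+C(x^j-x)$. Hence there are continuous maps $\bar\Phi$, $\bar h$ and $H$, independent of $k$, such that the recursions (2), if they held exactly, would give
$$
\xi(t+1)=\bar\Phi\big(\xi(t),y(t+1)\big),\qquad u(t)=\bar h(\xi(t)),\qquad\mu(t)=H(\xi(t)).\tag{13}
$$

*Step 2: passing to an exact estimator.* Choose $T_k\ge k$ so that, at horizon $T_k$, the averages defining the defects and the averages in Lemma A.1 exceed their upper limits by at most $1/k$. Let $\tau_k$ be uniform on $\{0,\dots,T_k-1\}$ and independent of everything else.

All signals have uniformly bounded second moments. So, for each fixed $s\ge0$, the identities (13) hold at time $\tau_k+s$ up to errors that tend to zero in probability. At the same time, (12) tends to zero in mean square.

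Along a subsequence, $(x(\tau_k),\xi(\tau_k))$ converges in law to a pair $(\bar x,\bar\xi)$ with finite second moments. The noises $(w(\tau_k+s),v(\tau_k+s+1))_{s\ge0}$ are independent of $(x(\tau_k),\xi(\tau_k))$ and have their original law. By continuity and induction on $s$, the shifted signals converge in finite-dimensional distributions to the exact solution of (1) and (13) started from $(\bar x,\bar\xi)$.

Let $b$ be a bounded continuous function of $\xi(\tau_k),y(\tau_k+1),\dots,y(\tau_k+s)$. By adaptedness,
$$
\mathbb E\big[(Cx-\mu)(\tau_k+s)\,b\big]=\mathbb E\big[(C\hat x-\mu)(\tau_k+s)\,b\big]\longrightarrow0 .
$$
The second-moment bounds give uniform integrability. So the limiting system satisfies
$$
H(\xi(s))=\mathbb E\big[Cx(s)\mid\bar\xi,y(1),\dots,y(s)\big]\quad\text{a.s., for all }s\ge1.\tag{14}
$$
Condition on a value of $\bar\xi$ for which (14) holds for all $s$ and $\bar x$ has finite conditional second moment. Almost every value qualifies. This gives an instance of (1) with a new initial law, the same noises, and a deterministic $\xi(0)$.

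*Step 3: the estimator state is sufficient.* In this instance, let $Y=(y^\circ(1),\dots,y^\circ(t))$ and $\Xi_t(Y)=(\xi(t),x_u(t))$. This map is continuous, and $\Xi_{t+1}(Y,y)$ is a function of $\Xi_t(Y)$ and $y$. By (14),
$$
\int Cx\,d\pi_t^Y=H(\xi(t))-Cx_u(t)\tag{15}
$$
almost surely. Both sides are continuous and $Y$ has a positive density, so (15) holds for every $Y$.

Suppose that $\Xi_t(Y)=\Xi_t(Y')$. By (15), the two histories give the same conditional mean of $Cx$ after any common continuation. Apply Lemma F.1 to the predicted laws of $Cx$. It shows that, after any common continuation, the two histories give the same density for the next output. Multiplying these densities, they give the same law for the next $2n$ outputs. By Lemma F.2, $\pi_t^Y=\pi_t^{Y'}$.

Thus $\Xi_t$ is a sufficient statistic of finite dimension. Theorem 2.2 holds for every initial law with finite second moment, so $w$ and $v$ are Gaussian. ∎

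*Proof of Theorem 2.1(i).* For any admissible input, the summand in (6) is at least the corresponding error of the Kalman filter that knows $x(0)$. This error converges to its steady-state value, which the steady-state LQG controller attains asymptotically. That controller is therefore optimal. It has the form (2) with linear maps and $d=n$. The Cayley–Hamilton theorem turns it into a linear feedback (3) with $L=n$, as in [1].

*Proof of Theorem 2.1(ii).* By Lemma G.1, the rows of the gains of realizable weights span a proper subspace of $\mathbb R^n$. Choose $\eta\ne0$ orthogonal to it.

Suppose that a compact family contains controllers whose excess costs tend to zero. Along a subsequence, their maps converge locally uniformly to continuous maps $(\Phi,h)$. By the common moment bound, their defects relative to $(\Phi,h)$ tend to zero. The weights are then realizable, so $K\eta=0$.

*The exceptional weights.* The vector $K\eta$ is real-analytic on the connected open set of positive definite weights. For fixed $R_u$, the Riccati equation expresses $Q_x$ continuously in terms of $P$. So the solutions $P$ fill an open set of symmetric matrices.

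If $K\eta$ vanished identically, then $B^{\mathsf T}PA\eta=0$ for all symmetric $P$. This is impossible, because $B\ne0$ and $A\eta\ne0$. Hence the zero set of $K\eta$ has measure zero, as does the set of singular $Q_x$. Finally, $P\succ0$ and $A$ is invertible, so $K$ is injective when $\operatorname{Rank}B=n$. ∎

### H. Proofs of Corollaries 3.1 and 3.2

*Proof of Corollary 3.1.* Suppose that the upper limit is zero. Take $u=u^*$, $x_c=y_z$ and $h=\kappa$. Let $\Phi$ shift the window and append $\kappa(y_z)$ and the new output. The excess cost and the defect are then both zero. So the weights are realizable and $K\eta=0$, a contradiction. ∎

*Proof of Corollary 3.2.* The pair $(y_z(t),x_u(t))$ is a continuous function of $Y=(y^\circ(1),\dots,y^\circ(t))$. The law $\pi_t^Y$ is the conditional law of $x(t)$ translated by $-x_u(t)$, so this pair determines it for $t>L$. For $t\le L$, use $Y$ itself. This gives a sufficient statistic of finite dimension, and Theorem 2.2 applies. ∎
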